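# A Short Proof of Correctness for Decision Graph Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithm A of Qi and Poole is a depth-first procedure that evaluates a decision graph, using a heuristic function and a cost bound to prune the search. Their main theorem says that, on a finite tree with an admissible heuristic function, the algorithm returns the optimal expected cost if that cost is below the bound, and reports failure otherwise. We give a short, self-contained proof for all finite acyclic decision graphs. The proof has two steps: an answer is never too small, and a call whose answer is too large despite a sufficient bound must contain another such call. No individual cutoff has to be justified. The same two steps yield Qi and Poole's additive error bound for inadmissible heuristic functions and, for non-negative costs and values, their multiplicative bound.

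**Key words:** decision graphs, heuristic search, pruning, correctness proofs.

## 1 Introduction

Many problems of sequential decision making under uncertainty reduce to evaluating a graph in which choices alternate with chance events. Qi and Poole (1993) call such a structure a *decision graph*. Their Algorithm A evaluates it depth first. It adapts alpha–beta pruning (Knuth and Moore 1975) to chance nodes, as the \*-minimax procedure of Ballard (1983) does, and it uses heuristic estimates to obtain further cutoffs. The algorithm comes from (Qi and Poole 1992), and the subject is developed further in (Qi 1994).

The main theorem of (Qi and Poole 1993) states that Algorithm A is correct when the heuristic function never overestimates. Its proof describes the exhaustive and the pruned computations by two systems of recurrences, and compares them iteration by iteration. A separate argument treats heuristic functions that overestimate.

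Correctness proofs for pruning have recently been revisited. Nipkow (2024), Wesselink *et al.* (2025), and Escardó and Oliva (2026) give machine-checked treatments of alpha–beta search, for trees without chance nodes. Zong *et al.* (2026) justify the cutoffs of a related expected-cost search by comparing it with exhaustive search. For Algorithm A itself, we know of no proof simpler than the one in (Qi and Poole 1993), which is the version we compare with.

In this article we prove the main theorem, for finite acyclic graphs, by two one-sided arguments. The first bounds the answer from below and makes no use of the heuristic function. The second bounds it from above, by following a supposed error down the recursion and examining one child at each step. Qi and Poole's two error bounds then follow by substitution.

The tools are classical. Showing separately that the output is achievable and that the optimum is not lost is the usual pattern for branch and bound (Lawler and Wood 1966). Comparing with a function that dominates its own backed-up value is standard in dynamic programming (Puterman 1994). Singling out an optimal move also occurs in alpha–beta proofs, such as that of Escardó and Oliva. The algorithm and Theorems 1–3 are Qi and Poole's; our contribution is the proof.

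Section 2 fixes the notation. Section 3 gives the algorithm and the theorems, and compares the old and new arguments. Section 4 concludes. Complete proofs are in the Appendix.

## 2 Decision Graphs and Their Evaluation

A *decision graph* is a finite directed acyclic graph whose leaves are called *terminals*, and whose other nodes are *choice nodes* or *chance nodes*. Decision trees are a special case. When a non-terminal node $n$ is under discussion, its children are written $n_1,\dots,n_l$.

- A terminal $n$ has a real value $v(n)$.
- At a choice node, the arc to $n_i$ has a real cost $c_i$.
- At a chance node, the arc to $n_i$ has a probability $p_i>0$, and $\sum_i p_i=1$.

Costs and values may be negative. Probabilities must be positive because the algorithm divides by them.

For a function $f$ on the nodes, define its *backed-up value* by

$$
(Tf)(n)=\begin{cases}
v(n) & \text{if } n \text{ is a terminal,}\\
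\min_i\,\{c_i+f(n_i)\} & \text{if } n \text{ is a choice node,}\\
\sum_i p_i f(n_i) & \text{if } n \text{ is a chance node.}
\end{cases}
$$

The *min–exp value* $h^*$, or optimal expected cost, is defined from the terminals upward by $h^*=Th^*$. A *heuristic function* is any real-valued function $h$ on the nodes. It is *admissible* if $h\le h^*$ everywhere.

## 3 Depth-First Heuristic Search

### 3.1 The search algorithm

Fig. 1 shows Algorithm A. We have merged Qi and Poole's procedures `dnode` and `nnode`, which begin and end in the same way, and we write `y` for their variables `result` and `partial`. The children may be ordered in any way.

```
dt(n, b)
1  if n is a terminal then
      if v(n) < b then return v(n) else return MAXNUM;
2  if h(n) >= b then return MAXNUM;
3  if n is a choice node then
      y = b;
      for i = 1 to l do
         nb = y - c_i;
         if nb > h(n_i) then y = min{y, c_i + dt(n_i, nb)};
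4  if n is a chance node then
      y = p_1*h(n_1) + ... + p_l*h(n_l);
      for i = 1 to l, as long as y < b, do
         nb = (b - y)/p_i + h(n_i);
         y = y + p_i*(dt(n_i, nb) - h(n_i));
5  if y < b then return y else return MAXNUM;
```

Figure 1: Algorithm A

As in the original, `MAXNUM` stands for $\infty$. The *bound* $b$ is a real number or $\infty$. The expression $\infty-\infty$ never arises, since $b-y$ is evaluated only when $y<b$. Every call terminates, because the graph is finite and acyclic. We refer to the returned value $dt(n,b)$ as the *answer* of the call; Qi and Poole write it $dt_1(n,b)$.

### 3.2 Admissible heuristic functions

The main theorem is the following.

**Theorem 1** *Let $h$ be admissible. For every node $n$ and every bound $b$,*

$$
dt(n,b)=\begin{cases}h^*(n) & \text{if } h^*(n)<b,\\ \infty & \text{otherwise.}\end{cases}
$$

In particular, $dt(n,\infty)=h^*(n)$. The proof is in the Appendix.

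### 3.3 Inadmissible heuristic functions

The next two theorems limit the damage done by overestimates. Qi and Poole state each conclusion as two cases, according to whether $dt(n,b)<b$. We combine the cases by taking a minimum.

**Theorem 2** *Let $\delta\ge0$, and let $h\le h^*+\delta$ at every node. Then, for all $n$ and $b$,*

$$\min\{b,\,dt(n,b)\}\le h^*(n)+\delta .$$

**Theorem 3** *Let $\delta\ge0$. Suppose that all arc costs are non-negative, and that $h^*\ge0$ and $h\le(1+\delta)h^*$ at every node. Then, for all $n$ and $b$,*

$$\min\{b,\,dt(n,b)\}\le(1+\delta)\,h^*(n).$$

Both are derived in the Appendix from the lemma that gives the upper bound in Theorem 1.

### 3.4 Comparison with the earlier proof

Qi and Poole determine what each loop has computed after each iteration, including iterations that end in a cutoff. For choice nodes this is their Lemma 5, an inner induction with two base cases and four cases in the step. For chance nodes it is their Lemma 6, whose proof is described as similar and omitted. An outer induction then joins the two lemmas. Their informal account of the pruning mechanism likewise justifies each kind of cutoff, and relies on the partial sums at a chance node never decreasing.

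The proof here needs neither the exact intermediate values nor the monotonicity of the partial sums. A cutoff can only discard possibilities, so it cannot make an answer too small. This alone settles the case $h^*(n)\ge b$, where the algorithm is supposed to fail. In the remaining case, an answer that is too large can be blamed on one child: a best child at a choice node, and the first child with too large an answer at a chance node.

This also explains why one argument covers all three theorems. When $h$ overestimates, the partial sums can decrease, and an argument based on their monotonicity no longer applies. Qi and Poole accordingly prove Theorem 3 by a new double induction, and omit the proof of Theorem 2 as similar. That one-sided argument for Theorem 3 is the closest predecessor of our Lemma 2.

## 4 Conclusions and Future Work

We have derived the correctness of Algorithm A, and both of its error bounds, from two short lemmas. Finiteness of the graph serves only to define $h^*$ and to ensure termination. The proofs therefore also apply to any terminating call on an infinite, finitely branching graph, provided $h^*$ is a real-valued solution of $h^*=Th^*$.

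We have not treated the anytime and caching variants of the algorithm. These keep information between calls, and it would be interesting to know whether equally short arguments apply to them.

## A Proofs of the Theorems

**Theorem 1** *If $h$ is admissible, then $dt(n,b)=h^*(n)$ when $h^*(n)<b$, and $dt(n,b)=\infty$ otherwise.*

We begin by reading the loop of line 4 as a weighted sum. Let $x_j$ be $h(n_j)$ until $n_j$ has been searched, and the answer of the call on $n_j$ afterwards. The two assignments in the loop then say that

$$
y=\sum_j p_jx_j,\qquad\text{and, when } n_i \text{ is called,}\qquad p_i\cdot nb=b-\sum_{j\ne i}p_jx_j. \tag{1}
$$

**Lemma 1** *For any heuristic function, $dt(n,b)\ge h^*(n)$.*

**Proof.** We use induction on the depth of the recursion. Only a finite answer needs attention. At a terminal it is $v(n)=h^*(n)$. Elsewhere it is the final value of $y$, and $y<b$. Write $a_i$ for the answer of the call on $n_i$.

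At a choice node, $y$ has dropped from its initial value $b$, so $y=c_i+a_i$ for some $i$. At a chance node, the loop was not stopped early, so $y=\sum_i p_ia_i$. Since $a_i\ge h^*(n_i)$ by induction, $y\ge h^*(n)$ in both cases. □

For Theorem 1, the function $U$ in the next lemma will simply be $h^*$.

**Lemma 2** *Let $U$ be a real-valued function on the nodes with $h\le U$ and $TU\le U$. If $U(n)<b$, then $dt(n,b)\le U(n)$.*

**Proof.** Say that a call on $n$ is *bad* if its bound and its answer both exceed $U(n)$. We show that every bad call makes a bad recursive call. Since the recursion is finite, it follows that there are no bad calls.

Let $dt(n,b)$ be bad. The node $n$ is not a terminal, for then $v(n)\le U(n)<b$ and the answer would be $v(n)$. The call passes line 2, because $h(n)\le U(n)<b$. Its final value of $y$ exceeds $U(n)$, for otherwise line 5 would return $y\le U(n)$.

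**Case 1** $n$ is a choice node. Choose $i$ with $c_i+U(n_i)\le U(n)$. As $y$ never increases,

$$y>c_i+U(n_i)$$

holds both before and after iteration $i$. Before the iteration, this gives $nb>U(n_i)\ge h(n_i)$, so $n_i$ is called with a bound exceeding $U(n_i)$. After the iteration, it gives $c_i+dt(n_i,nb)\ge y>c_i+U(n_i)$. So the call on $n_i$ is bad.

**Case 2** $n$ is a chance node. When the loop ends,

$$\sum_jp_jx_j=y>U(n)\ge\sum_jp_jU(n_j).$$

Let $i$ be the first index whose final $x_i$ exceeds $U(n_i)$. Since $h(n_i)\le U(n_i)$, the child $n_i$ was searched and $x_i$ is its answer. When that call was made, $x_j\le U(n_j)$ held for all $j\ne i$: for $j<i$ by the choice of $i$, and for $j>i$ because $x_j=h(n_j)$. Hence, by (1),

$$
p_i\cdot nb\;=\;b-\sum_{j\ne i}p_jx_j\;>\;U(n)-\sum_{j\ne i}p_jU(n_j)\;\ge\;p_iU(n_i).
$$

Thus $nb>U(n_i)$, and the call on $n_i$ is bad. □

**Proof of Theorem 1.** If $h^*(n)<b$, then Lemma 1 and Lemma 2 with $U=h^*$ give $dt(n,b)=h^*(n)$. If $h^*(n)\ge b$, then Lemma 1 gives $dt(n,b)\ge b$. The only answer the code can return that is not below $b$ is $\infty$. □

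The conclusion of Lemma 2 can be written as

$$\min\{b,\,dt(n,b)\}\le U(n)\qquad\text{for all } n \text{ and } b.$$

To prove Theorems 2 and 3, it therefore suffices to take $U$ to be the right-hand side of the claimed inequality and check that $TU\le U$. In both theorems, $h\le U$ is a hypothesis.

**Proof of Theorem 2.** Let $U=h^*+\delta$. At a terminal, $TU=v\le v+\delta=U$. At any other node $TU=U$, because adding a constant commutes with taking a minimum and with averaging. □

**Proof of Theorem 3.** Let $U=(1+\delta)h^*$. At a terminal, $TU=v\le(1+\delta)v=U$, because $v=h^*\ge0$. At a chance node, $TU=U$ by linearity. At a choice node, since $c_i\ge0$,

$$
(TU)(n)=\min_i\{c_i+(1+\delta)h^*(n_i)\}\le(1+\delta)\min_i\{c_i+h^*(n_i)\}=U(n). \qquad\square
$$
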